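# The Birkhoff contraction coefficient of the Dirichlet heat kernel on convex domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the Birkhoff contraction coefficient of the Dirichlet heat semigroup with a convex potential can be on a convex domain of diameter $D$. At every time $t>0$ and in every dimension, the supremum is the coefficient of an interval of length $D$ without potential. This is an explicit quotient of theta series, bounded by $4e^{-3\pi^2t/D^2}$, and it is attained only by intervals with constant potential. We obtain it from a pointwise comparison between cross-ratios of the heat kernel and those of a one-dimensional model. The proof combines the two-point method of Andrews and Clutterbuck with a variational formula for the hyperbolic tangent of the Hilbert metric. The result gives the best constant in the global boundary Harnack inequality for this class of domains and potentials, and its long-time limit is the fundamental gap inequality. Finally, we deduce dimension-free convergence rates for the associated conditioned diffusions, and for their filters when the likelihoods are log-concave.

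## 1 Introduction

This paper answers the following question. Among convex domains of a given diameter, on which does heat flow with absorbing boundary contract the Hilbert projective metric $\mathcal H$ least, and by what factor? We ask for the exact answer at each fixed time.

Birkhoff [6] showed that a positive linear operator $K$ contracts $\mathcal H$ by a factor $\tau(K)$ determined by the projective diameter of its image. Cohen and Fausti [10] proved that the same factor governs the bounded distance $\mathcal T=\tanh(\mathcal H/4)$, so that the contraction remains informative for singular initial laws. They also estimated $\tau(P(t))$ for finite Markov chains in continuous time. If every jump is allowed, they obtain an explicit exponential rate. For an irreducible chain on an undirected graph of diameter $\rho$, they show that $1-\tau(P(t))$ is at least of order $t^\rho$ for small $t$. Both estimates degenerate when the chain approximates a diffusion, which leads one to ask what the diameter of the state space says about $\tau$ in that case.

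For the Dirichlet heat semigroup $P_t$ of a bounded Lipschitz domain, the inequality $\tau(P_t)<1$ is known under other names. It expresses intrinsic ultracontractivity in the sense of Davies and Simon [12], or the global comparison principle of Fabes, Garofalo and Salsa [15]. It is also closely related to uniform convergence to quasi-stationarity [9]. The constants in these results depend on the domain. On convex domains, the log-concavity of the ground state [8] and Wang's Harnack inequality [23] lead to dimension-free estimates, but not to optimal ones.

Sharp information is available about the rate as $t\to\infty$. Andrews and Clutterbuck [3] proved that $\lambda_2-\lambda_1\ge 3\pi^2/D^2$ for a convex potential on a convex domain of diameter $D$; see Lavine [18] for dimension one, and Amato, Bucur and Fragalà [2] for rigidity. At finite times, Ni [20] compared the log-concavity of a single heat kernel with that of the interval. Davis [13] and Bañuelos and Méndez-Hernández [5] compared ratios of survival probabilities in symmetric planar domains. To our knowledge, the optimal bound for $\tau(P_t)$ has not been found before.

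We show that, for every convex domain of diameter $D$, every convex potential and every $t>0$,

$$
\tau(P_t)\le\frac{4q^4+16q^{16}+36q^{36}+\cdots}{q+9q^9+25q^{25}+\cdots},\qquad q=e^{-\pi^2t/D^2}.
$$

The bound cannot be improved in any dimension (Theorem 4.1). Equality at a single time forces the domain to be an interval and the potential to be constant (Theorem 4.2).

Section 2 sets up the notation and records the observation on which the proof rests. The $\mathcal T$-distance between two solutions $u,v$ of the heat equation is half the largest oscillation of $(u-v)/(u+v)$, as the relative normalisation of $u$ and $v$ varies. This quotient solves a linear equation whose drift involves only the single solution $u+v$.

In Section 3 we prove a pointwise four-point comparison (Theorem 3.1), which also covers unbounded domains and general convex one-dimensional models. The two evolution identities used there are those of Andrews and Clutterbuck. We write them in the coupling form of Gong, Li and Luo [16], and work on the whole space, as does Conforti [11]. The new step is to apply them to the sum and the normalised difference of two heat kernels with different poles and arbitrary weights. The principle that the symmetric weighting is the worst one parallels the correlation inequality of Ding, Song and Sun [14] and its extensions to even ferromagnets [1, 17], although we do not use those results.

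Section 4 contains the sharp bound, its consequences for the heat kernel and the spectrum, and the case of equality. Appendix A treats conditioned diffusions and filters. We do not consider reflecting boundaries or non-convex potentials.

## 2 Heat kernels and the $\mathcal T$-distance: definitions and a variational formula

For equivalent finite non-zero measures $\mu,\nu$, let

$$
\mathcal H(\mu,\nu)=\log\Big(\Big\|\frac{d\mu}{d\nu}\Big\|_\infty\Big\|\frac{d\nu}{d\mu}\Big\|_\infty\Big),
$$

and set $\mathcal H=\infty$ for non-equivalent measures. Put $\mathcal T=\tanh(\mathcal H/4)$. If a linear operator $K$ preserves the finite non-zero positive measures, its *Birkhoff coefficient* is $\tau(K)=\sup_{\mu,\nu}\mathcal T(K\mu,K\nu)$. By [10, Thm. 2.6 and Cor. 5.2.1],

$$
\mathcal T(K\mu,K\nu)\le\tau(K)\,\mathcal T(\mu,\nu),\qquad \sup_A|\mu(A)-\nu(A)|\le\mathcal T(\mu,\nu). \tag{2.1}
$$

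The second inequality is for probability measures; see also [22].

Suppose that $K\mu$ has Lebesgue density $\int\kappa(\cdot,y)\,\mu(dy)$ on an open set $\Omega\subset\mathbb R^n$, with $\kappa>0$. Define

$$
T_\kappa(x,x';y,y')=\tanh\Big(\frac14\log\frac{\kappa(x,y)\,\kappa(x',y')}{\kappa(x,y')\,\kappa(x',y)}\Big).
$$

An inequality $\kappa(x,y)\kappa(x',y')\le C\kappa(x,y')\kappa(x',y)$ can be integrated against $\mu(dy)\nu(dy')$, so

$$
\tau(K)\le\sup T_\kappa . \tag{2.2}
$$

For continuous $\kappa$, Dirac masses give equality (compare [10, Prop. 4.2]).

The next lemma is a form of the fact that the second bound in (2.1) is attained on a two-point space.

**Lemma 2.1.** *Let $u,v$ be positive functions with $u(x)/v(x)\ge u(x')/v(x')$, and put $w_c=(e^cu-e^{-c}v)/(e^cu+e^{-c}v)$. Then*

$$
\max_{c\in\mathbb R}\big(w_c(x)-w_c(x')\big)=2\tanh\Big(\frac14\log\frac{u(x)v(x')}{v(x)u(x')}\Big).
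$$

*Proof.* We have $w_c=\tanh(c+\frac12\log(u/v))$. For $d\ge0$,

$$
\tanh(m+d)-\tanh(m-d)=\frac{2\sinh 2d}{\cosh 2m+\cosh 2d}\le2\tanh d, \tag{2.3}
$$

with equality at $m=0$. ∎

It is convenient to encode the domain in the potential.

**Definition 2.2.** An *admissible potential* is a lower semicontinuous convex function $V:\mathbb R^n\to[0,\infty]$ for which $\Omega=\operatorname{int}\{V<\infty\}$ is non-empty. Its *heat kernel* is

$$
p_t(x,y)=\gamma_t(x-y)\,\mathbb E\exp\Big(-\int_0^tV(B_\sigma)\,d\sigma\Big),\qquad x,y\in\Omega. \tag{2.4}
$$

Here $\gamma_t(z)=(4\pi t)^{-n/2}e^{-|z|^2/4t}$, and $B$ is the bridge from $y$ to $x$ of the Brownian motion generated by the Laplacian $\Delta$. We write $P_t$ for the operator with kernel $p_t$.

Since $\Omega$ is convex, a bridge that touches $\partial\Omega$ almost surely leaves $\overline\Omega$. Thus (2.4) is the Feynman–Kac formula for the Dirichlet heat kernel of $\Delta-V$ on $\Omega$. The kernel is positive, symmetric and continuous, and it vanishes at the boundary. As $V$ is locally Lipschitz in $\Omega$, it is a classical solution there.

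Any real convex function on a bounded convex open set extends to an admissible potential after a constant is added. Adding a constant does not affect $\tau(P_t)$.

**Notation.** For points $x,x',y,y'$ we write

$$
s=\tfrac12|x-x'|,\qquad r=\tfrac12|y-y'|,\qquad e=\frac{x-x'}{|x-x'|}\quad(x\ne x').
$$

Functions and operators with a bar belong to the one-dimensional model.

**Definition 2.3.** An even admissible potential $\bar V$ on $\mathbb R$ is a *modulus* for $V$ if

$$
V(m+s'e)+V(m-s'e)+2\bar V(s)\le V(m+se)+V(m-se)+2\bar V(s') \tag{2.5}
$$

for all $m\in\mathbb R^n$, all unit vectors $e$ and all $0\le s'\le s$.

For finite $C^1$ potentials this says that $(\nabla V(x)-\nabla V(x'))\cdot e\ge2\bar V'(s)$, which is the modulus of convexity of [3]. Taking $s'=0$ shows that all half-distances between points of $\Omega$ lie in $I=\operatorname{int}\{\bar V<\infty\}$.

**Example 2.4.** By convexity, $\bar V=0$ is a modulus for every admissible potential. If $\operatorname{diam}\Omega\le D$, then so is the function equal to $0$ on $[-D/2,D/2]$ and to $\infty$ elsewhere. For $\theta\ge2$, the potential $|x|^\theta$ has modulus $|s|^\theta$, by the standard inequality

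$$
(|x|^{\theta-2}x-|x'|^{\theta-2}x')\cdot(x-x')\ge2^{2-\theta}|x-x'|^\theta.
$$

## 3 Four-point comparison with a one-dimensional model

**Theorem 3.1.** *Let $V$ be an admissible potential with modulus $\bar V$, and let $p_t,\bar p_t$ be their heat kernels. For all $t>0$ and $x,x',y,y'\in\Omega$,*

$$
\frac{p_t(x,y)\,p_t(x',y')}{p_t(x,y')\,p_t(x',y)}\le\Big(\frac{\bar p_t(s,r)}{\bar p_t(s,-r)}\Big)^2 .
$$

*Equivalently,*

$$
T_{p_t}(x,x';y,y')\le\bar T_t(s,r):=\frac{\bar p_t(s,r)-\bar p_t(s,-r)}{\bar p_t(s,r)+\bar p_t(s,-r)}. \tag{3.1}
$$

*The function $\bar T_t$ is non-decreasing in each of $s,r\ge0$, and $\tau(P_t)\le\tau(\bar P_t)$.*

We shall find a property of pairs of functions that holds for Gaussians and is preserved by the two operations from which (2.4) is built: multiplication and free heat flow.

### 3.1 Dominated pairs

Let $u,v$ be positive functions on a convex open set $\Omega$. Let $\bar u$ be a positive function on a symmetric interval containing the half-distances of $\Omega$, and set $\bar v(s)=\bar u(-s)$. Throughout, we write

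$$
h=u+v,\qquad w=\frac{u-v}{u+v},\qquad X=\nabla\log h,
$$

and define $\bar h,\bar w,\bar X$ from $\bar u,\bar v$ in the same way. Then $\bar h$ is even, while $\bar w$ and $\bar X$ are odd.

**Definition 3.2.** The pair $(u,v)$ is *dominated* by $\bar u$ if, for all $m\in\Omega$ and all unit vectors $e$, the following hold on $\{s\ge0:m\pm se\in\Omega\}$:

1. the function $s\mapsto h(m+se)\,h(m-se)/\bar h(s)^2$ is non-increasing;
2. $w(m+se)-w(m-se)\le2\bar w(s)$.

Domination passes to positive pointwise limits. For $C^1$ functions, the two conditions say that

$$
G(x,x'):=(X(x)-X(x'))\cdot e-2\bar X(s)\le0,\qquad F(x,x'):=w(x)-w(x')-2\bar w(s)\le0 .
$$

Both $G$ and $F$ extend continuously by zero to the diagonal.

Call a function on $\mathbb R^n$ *regular* if it equals $e^{-U}$, where $U$ is convex with Lipschitz gradient. Call $(u,v,\bar u)$ a *good triple* if all three functions are regular, $(u,v)$ is dominated by $\bar u$ on $\mathbb R^n$, and

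$$
\ell:=\big(\log(\bar u/\bar v)\big)'
$$

is non-negative and bounded.

**Lemma 3.3.** *For $t>0$, $c\in\mathbb R$ and $y,y'\in\mathbb R^n$, the triple $\big(e^c\gamma_t(\cdot-y),\,e^{-c}\gamma_t(\cdot-y'),\,\bar\gamma_t(\cdot-r)\big)$ is good.*

*Proof.* Regularity is clear, and $\ell=r/t$. Put $z=(y+y')/2$ and $b=(y-y')/4t$, so that $|b|=r/2t$. Then

$$
w(x)=\tanh\big(c+b\cdot(x-z)\big),\qquad X(x)=-\frac{x-z}{2t}+b\,w(x),
$$

$$
\bar w(s)=\tanh(|b|s),\qquad \bar X(s)=-\frac{s}{2t}+|b|\,\bar w(s).
$$

By (2.3), $|w(x)-w(x')|\le2\bar w(s)$. This gives $F\le0$, and also

$$
G=(b\cdot e)\big(w(x)-w(x')\big)-2|b|\,\bar w(s)\le0 .\qquad∎
$$

To avoid boundary terms we use the Moreau envelope

$$
V_\varepsilon(x)=\min_z\Big\{V(z)+\frac{|x-z|^2}{2\varepsilon}\Big\}.
$$

Recall that the minimiser $J(x)$ is unique, that $V_\varepsilon$ is convex with Lipschitz gradient $(x-J(x))/\varepsilon$, and that $V_\varepsilon\uparrow V$ as $\varepsilon\downarrow0$.

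**Lemma 3.4.** *Let $V$ have modulus $\bar V$, and let $\delta,\varepsilon>0$. If $(u,v,\bar u)$ is good, then so is $(e^{-\delta V_\varepsilon}u,\,e^{-\delta V_\varepsilon}v,\,e^{-\delta\bar V_\varepsilon}\bar u)$.*

*Proof.* Regularity is preserved, and $w,\bar w,\ell$ do not change. It suffices to prove

$$
(\nabla V_\varepsilon(x)-\nabla V_\varepsilon(x'))\cdot e\ge2\bar V_\varepsilon'(s). \tag{3.2}
$$

Write $z=J(x)=m+\sigma f$ and $z'=J(x')=m-\sigma f$, with $\sigma\ge0$ and $|f|=1$. Let $\bar\sigma=\bar J(s)$, which is non-negative because $\bar V$ is even. The left side of (3.2) is at least $2(s-\sigma)/\varepsilon$, and the right side equals $2(s-\bar\sigma)/\varepsilon$. So we need $\sigma\le\bar\sigma$.

Suppose that $\sigma>\bar\sigma$, and put $\tilde z=m+\bar\sigma f$ and $\tilde z'=m-\bar\sigma f$. By (2.5),

$$
V(\tilde z)+V(\tilde z')+2\bar V(\sigma)\le V(z)+V(z')+2\bar V(\bar\sigma)<\infty .
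$$

Compare the unique minimisers $z,z',\bar\sigma$ with the competitors $\tilde z,\tilde z',\sigma$. Adding the three strict inequalities, the last with weight two, we get

$$
|x-z|^2+|x'-z'|^2+2(s-\bar\sigma)^2<|x-\tilde z|^2+|x'-\tilde z'|^2+2(s-\sigma)^2 .
$$

The left side minus the right side equals $4s(\sigma-\bar\sigma)(1-e\cdot f)\ge0$, a contradiction. ∎

### 3.2 Propagation under the heat flow

We need a standard maximum principle.

**Lemma 3.5.** *Let $O\subset\mathbb R^N$ be open. Let $\mathcal L=\operatorname{tr}(A\nabla^2)+b\cdot\nabla$ on $O\times(0,t_0]$, where $A$ is bounded and positive semidefinite and $|b|\le C(1+|z|)$. Let $f$ be continuous on $\overline O\times[0,t_0]$ and smooth in $O\times(0,t_0]$, with $f\le C(1+|z|)$. Suppose that $f\le0$ at $t=0$ and on $\partial O$, and that $(\partial_t-\mathcal L)f\le Cf$ wherever $f>0$. Then $f\le0$.*

*Proof.* The function $\Phi=1+|z|^2$ satisfies $\mathcal L\Phi\le C'\Phi$. Take $M>C+C'$ and $\eta>0$. Then $f_\eta=f-\eta e^{Mt}\Phi$ is negative at $t=0$, on $\partial O$ and for large $|z|$. At a first zero of $f_\eta$ we would have

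$$
0\le(\partial_t-\mathcal L)f_\eta\le(C+C'-M)\,\eta e^{Mt}\Phi<0 .
$$

Hence $f_\eta<0$, and we let $\eta\downarrow0$. ∎

**Lemma 3.6.** *If $(u,v,\bar u)$ is good, then so is $(\gamma_t*u,\,\gamma_t*v,\,\bar\gamma_t*\bar u)$ for every $t>0$.*

*Proof.* We keep the same letters for the evolved functions and work on a bounded time interval.

*Regularity.* Log-concavity is preserved by Prékopa's theorem [21]. If $\nabla\log u$ is initially $C$-Lipschitz, then $x\mapsto u(x-z,0)e^{C|x|^2/2}$ is log-convex for each $z$, and therefore so is its integral against $\gamma_t(z)$. Thus $-C\le\nabla^2\log u\le0$ for $t>0$. The same argument applies to $v$ and $\bar u$.

The initial functions and their gradients are continuous and grow at most exponentially. The logarithmic gradients are therefore continuous up to $t=0$, and they grow at most linearly in space, uniformly in time. The same holds for their convex combinations $X$ and $\bar X$.

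*The model.* With $\varphi=\log(\bar u\bar v)$, we have

$$
\partial_t\ell=\ell''+\varphi'\ell'+\varphi''\ell,\qquad\varphi''\le0 .
$$

If $0\le\ell\le L$ initially, Lemma 3.5 applied to $-\ell$ and to $\ell-L$ shows that these bounds persist. Consequently

$$
\bar w'\ge0,\qquad \bar X'=\frac{\bar u(\log\bar u)''+\bar v(\log\bar v)''}{\bar h}+\frac{\bar u\bar v}{\bar h^2}\,\ell^2\le\frac{L^2}4 . \tag{3.3}
$$

*Domination.* The function $w$ and every component of $X$ solve

$$
\partial_tf=\Delta f+2X\cdot\nabla f. \tag{3.4}
$$

Likewise, $\bar w$ and $\bar X$ solve $\partial_tf=f''+2\bar Xf'$.

Let $\mathsf R=\mathrm{Id}-2ee^{\top}$. On $\{x\ne x'\}$ define

$$
\xi_a=a\cdot\nabla_x+(\mathsf Ra)\cdot\nabla_{x'}\quad(a\in\mathbb R^n),\qquad 
\mathcal L=\sum_{i=1}^n\xi_{a_i}^2+2X(x)\cdot\nabla_x+2X(x')\cdot\nabla_{x'},
$$

where $a_1,\dots,a_n$ is the standard basis. Since $\xi_a(x-x')=2(a\cdot e)e$, we have $\xi_ae=0$ and $\xi_as=a\cdot e$.

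It follows that $\sum_i\xi_{a_i}^2$ has bounded coefficients and no first-order part. It acts as the Laplacian on functions of $x$ alone or of $x'$ alone, and as $\partial_s^2$ on functions of $s$. By (3.4), the operator $\partial_t-\mathcal L$ annihilates $w(x)-w(x')$ and $Y:=X(x)-X(x')$. Moreover,

$$
\mathcal Ls=Y\cdot e=G+2\bar X(s),\qquad \mathcal Le=\frac{Y-(Y\cdot e)e}{s}.
$$

For $f=\bar w$ and $f=\bar X$, the first formula gives $(\partial_t-\mathcal L)f(s,t)=-f'G$. Hence

$$
(\partial_t-\mathcal L)G=2\bar X'G-\frac{|Y|^2-(Y\cdot e)^2}{s}, \tag{3.5}
$$

$$
(\partial_t-\mathcal L)F=2\bar w'G . \tag{3.6}
$$

Both $F$ and $G$ vanish on the diagonal, are initially non-positive, and grow at most linearly. By (3.3) and (3.5), Lemma 3.5 gives $G\le0$. The right side of (3.6) is then non-positive, and Lemma 3.5 gives $F\le0$. ∎

**Proposition 3.7.** *Under the assumptions of Theorem 3.1, for every $c\in\mathbb R$ the pair $\big(e^cp_t(\cdot,y),\,e^{-c}p_t(\cdot,y')\big)$ is dominated on $\Omega$ by $\bar p_t(\cdot,r)$. The corresponding function $\bar w=\bar T_t(\cdot,r)$ is non-decreasing.*

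*Proof.* For a partition $0=\sigma_0<\dots<\sigma_N=t$, let

$$
\kappa(x,y)=\gamma_t(x-y)\,\mathbb E\exp\Big(-\sum_{j=1}^{N-1}(\sigma_j-\sigma_{j-1})V_\varepsilon(B_{\sigma_j})\Big),
$$

and define $\bar\kappa$ in the same way from $\bar V_\varepsilon$. The function $\kappa(\cdot,y)$ arises from $\gamma_{\sigma_1}(\cdot-y)$ by alternating the operations of Lemmas 3.4 and 3.6. Together with Lemma 3.3, this shows that $\big(e^c\kappa(\cdot,y),\,e^{-c}\kappa(\cdot,y'),\,\bar\kappa(\cdot,r)\big)$ is good.

Let the mesh tend to zero, and then let $\varepsilon\downarrow0$. By dominated and monotone convergence, $\kappa\to p_t$ on $\Omega^2$ and $\bar\kappa\to\bar p_t$ on $I^2$. Domination and the monotonicity of $\bar w$ pass to the limit. Finally, $\bar p_t(-s,r)=\bar p_t(s,-r)$, so $\bar w=\bar T_t(\cdot,r)$. ∎

*Proof of Theorem 3.1.* Apply Lemma 2.1 to $u=p_t(\cdot,y)$ and $v=p_t(\cdot,y')$. Proposition 3.7 gives $|w_c(x)-w_c(x')|\le2\bar T_t(s,r)$ for every $c$, and maximising over $c$ yields (3.1). Monotonicity in $r$ follows from that in $s$, because $\bar T_t$ is symmetric. Lastly, $\bar T_t(s,r)=T_{\bar p_t}(s,-s;r,-r)$, so (2.2) gives $\tau(P_t)\le\tau(\bar P_t)$. ∎

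**Example 3.8.** For $\theta>2$, the semigroup of $d^2/ds^2-|s|^\theta$ on $\mathbb R$ is intrinsically ultracontractive [12], so its Birkhoff coefficient is less than one. By Example 2.4, that coefficient bounds the coefficient of the semigroup of $\Delta-|x|^\theta$ on $\mathbb R^n$ for every $n$.

## 4 Birkhoff's coefficient on bounded convex domains

In this section $\Omega\subset\mathbb R^n$ is a bounded convex open set of diameter $D$, the potential $V:\Omega\to\mathbb R$ is convex, and $P_t$ is the Dirichlet semigroup of $\Delta-V$. We may assume that $V\ge0$. Let $\lambda_1<\lambda_2\le\cdots$ be the eigenvalues of $-\Delta+V$, and let $\psi_1>0$ be the $L^2$-normalised ground state. It is bounded and tends to zero at $\partial\Omega$.

### 4.1 Explicit form of the optimal bound

With sums taken over positive integers, define

$$
\tau_*(t)=\frac{\sum_{k\text{ even}}k^2e^{-\pi^2k^2t}}{\sum_{k\text{ odd}}k^2e^{-\pi^2k^2t}} .
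$$

**Theorem 4.1.** *For every $t>0$,*

$$
\tau(P_t)\le\tau_*(t/D^2)\le\min\Big\{4e^{-3\pi^2t/D^2},\ \tanh\frac{D^2}{8t}\Big\}. \tag{4.1}
$$

*For each $n$, $D$ and $t$, the supremum of $\tau(P_t)$ over convex domains of diameter $D$, with $V=0$, equals $\tau_*(t/D^2)$.*

*Proof.* Take as model the interval $I=(-D/2,D/2)$ without potential. Put $q=e^{-\pi^2t/D^2}$, $\alpha=\pi(\frac12-\frac sD)$ and $\beta=\pi(\frac12-\frac rD)$. Then

$$
\bar p_t(s,r)=\frac2D\sum_{k\ge1}q^{k^2}\sin k\alpha\,\sin k\beta. \tag{4.2}
$$

Replacing $r$ by $-r$ changes the sign of the even terms, so

$$
\bar T_t(s,r)=\frac{\sum_{k\text{ even}}q^{k^2}\sin k\alpha\,\sin k\beta}{\sum_{k\text{ odd}}q^{k^2}\sin k\alpha\,\sin k\beta}.
$$

By monotonicity, the supremum of $\bar T_t$ is its limit as $\alpha,\beta\downarrow0$, which is $\tau_*(t/D^2)$. Theorem 3.1 now gives the first inequality in (4.1), and shows that it is an equality for the interval without potential.

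For $j\ge1$ we have $(2j)^2q^{(2j)^2}\le4q^3(2j-1)^2q^{(2j-1)^2}$. Summing over $j$ gives $\tau_*(t/D^2)\le4q^3$. For the other bound, apply Theorem 3.1 to the interval with the modulus $\bar V=0$ on $\mathbb R$. The right side of (3.1) is then $\tanh(sr/2t)\le\tanh(D^2/8t)$.

Finally, for $n\ge2$, consider the box $(0,L)\times(0,\varepsilon)^{n-1}$ with $L^2+(n-1)\varepsilon^2=D^2$. Its heat kernel is a product. Choosing four points with the same last $n-1$ coordinates gives $\tau(P_t)\ge\tau_*(t/L^2)$. Now let $\varepsilon\downarrow0$. ∎

*Remark 1.* As $t\to\infty$ we have $\tau_*(t)\sim4e^{-3\pi^2t}$, so the prefactor $4$ in (4.1) is optimal. As $t\downarrow0$, Poisson summation gives $1-\tau_*(t)\sim2t^{-1}e^{-1/(4t)}$. This is the counterpart for diffusions of the order $t^\rho$ in [10, Thm. A.7].

**Corollary 4.1.1.** *Let*

$$
\Lambda_t=\frac{1+\tau_*(t/D^2)}{1-\tau_*(t/D^2)}\le e^{D^2/4t}.
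$$

*(i) If $u,v$ are the densities of $P_t\mu,P_t\nu$ for finite non-zero positive measures $\mu,\nu$ on $\Omega$, then*

$$
\sup_\Omega\frac uv\le\Lambda_t^2\,\inf_\Omega\frac uv .
$$

*No smaller constant depending only on $n$, $D$ and $t$ is valid.*

*(ii) For all $x,y\in\Omega$,*

$$
\Lambda_t^{-1}\le\frac{e^{\lambda_1t}\,p_t(x,y)}{\psi_1(x)\psi_1(y)}\le\Lambda_t^2. \tag{4.3}
$$

*(iii) We have $\sum_ke^{-(\lambda_k-\lambda_1)t}\le\Lambda_t$. In particular, $\lambda_2-\lambda_1\ge3\pi^2/D^2$, and $\lambda_k-\lambda_1\ge(\log k)^2/D^2$ for every $k$.*

*Proof.* Part (i) restates Theorem 4.1, which says that all cross-ratios of $p_t$ are at most $\Lambda_t^2$.

Let $Q_t$ be the quotient in (4.3). It is a symmetric Markov density with respect to the probability measure $\psi_1^2\,dx$, and

$$
Q_t(x,y)\,Q_t(x',y')\le\Lambda_t^2\,Q_t(x,y')\,Q_t(x',y).
$$

Integrating in $x'$ and $y'$ gives the upper bound. For the lower bound, use $Q_t(x,x)Q_t(y,y)\le\Lambda_t^2Q_t(x,y)^2$ together with $Q_t(x,x)=\int Q_{t/2}(x,z)^2\psi_1(z)^2\,dz\ge1$.

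For (iii), let $f(x)=p_t(x,x)^{1/2}$, so that $f(x)f(y)\le\Lambda_tp_t(x,y)$. Multiplying by $f(x)f(y)$ and integrating gives

$$
\|f\|_2^4\le\Lambda_t\langle f,P_tf\rangle\le\Lambda_te^{-\lambda_1t}\|f\|_2^2.
$$

Since $\|f\|_2^2=\sum_ke^{-\lambda_kt}$, the trace bound follows. Letting $t\to\infty$ gives the bound on $\lambda_2-\lambda_1$. For $k\ge2$, take $t=D^2/(2\log k)$ in $ke^{-(\lambda_k-\lambda_1)t}\le e^{D^2/4t}$. ∎

*Remark 2.* The bound on $\lambda_2-\lambda_1$ is the theorem of [3]. The order $(\log k)^2$ is the best possible without reference to the dimension. Indeed, the $n$-cube of diameter $D$ has $\lambda_k-\lambda_1\le3\pi^2n^2/D^2$ for $k=2^n$.

### 4.2 The case of equality

**Theorem 4.2.** *The equality $\tau(P_{t_0})=\tau_*(t_0/D^2)$ holds for some $t_0>0$ if and only if $n=1$ and $V$ is constant. In that case it holds at all times.*

Quadruples that approach the supremum may escape to the boundary, on which we have assumed no smoothness. We use the reflection coupling of Lindvall and Rogers [19] to move the equality into the interior at an earlier time, and then apply a strong maximum principle.

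*Proof.* Sufficiency was shown in the proof of Theorem 4.1. Suppose that equality holds at $t_0$, and write $\tau_0=\tau_*(t_0/D^2)>0$.

*Step 1: a limiting pair.* Choose quadruples with $0<T_k:=T_{p_{t_0}}(x_k,x_k';y_k,y_k')\to\tau_0$. Set

$$
u_k(\cdot,t)=A_ke^{c_k}p_t(\cdot,y_k),\qquad v_k(\cdot,t)=A_ke^{-c_k}p_t(\cdot,y_k'),\qquad \bar u_k(\cdot,t)=\frac{\bar p_t(\cdot,r_k)}{\sin\beta_k},
$$

where $\beta_k=\pi(\frac12-\frac{r_k}D)$. Using Lemma 2.1, choose $c_k$ and then $A_k$ so that

$$
w_k(x_k,t_0)-w_k(x_k',t_0)=2T_k,\qquad A_k\big(e^{c_k}\psi_1(y_k)+e^{-c_k}\psi_1(y_k')\big)=1 .
$$

Proposition 3.7 gives $F_k\le0$ and $G_k\le0$. Since $T_k\le\bar T_{t_0}(s_k,r_k)\le\tau_0$, we also have

$$
F_k(x_k,x_k',t_0)\to0. \tag{4.4}
$$

By (4.3),

$$
\Lambda_t^{-1}\psi_1\le e^{\lambda_1t}h_k(\cdot,t)\le\Lambda_t^2\psi_1. \tag{4.5}
$$

Interior Schauder estimates give a subsequence along which $u_k\to u$ and $v_k\to v$ in $C^{2,1}_{\mathrm{loc}}(\Omega\times(0,\infty))$, and $\beta_k\to\beta\in[0,\pi/2]$. By (4.5), each $h(\cdot,t)$ is positive and bounded, and vanishes at $\partial\Omega$.

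By (4.2), the functions $\bar u_k/\sin\alpha$ converge uniformly in $\alpha$ to

$$
\frac{\bar u}{\sin\alpha}=\frac2D\sum_{j\ge1}q^{j^2}\,\frac{\sin j\beta}{\sin\beta}\,\frac{\sin j\alpha}{\sin\alpha},
$$

where the quotients are extended by continuity. This function of $\alpha$ is real analytic and even about $0$ and $\pi$. It is strictly positive, by (4.3) for the interval. Hence $\bar w(\cdot,t)$ is analytic, and

$$
\bar h\ge c_t\operatorname{dist}(\cdot,\partial I),\qquad 0\le\bar w'\le C_t\operatorname{dist}(\cdot,\partial I) \tag{4.6}
$$

for positive constants $c_t,C_t$.

As $\bar w_k(s_k,t_0)\to\tau_0>0$, we have $\beta\ne\pi/2$. The term $j=2$ is therefore present, and $\bar w(\cdot,t)$ is non-constant for every $t$. In particular, the zeros of $\bar w'(\cdot,t)$ are isolated.

The potential cancels from the equation for a quotient of solutions. Thus $w_k$ and $w$ satisfy (3.4), and the identity (3.6) holds for each $k$ and in the limit. The limiting functions satisfy $F\le0$ and $G\le0$.

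*Step 2: an interior zero of $F$.* Fix $t_1\in(0,t_0)$. For $0\le\sigma\le t_0-t_1$, start from $(x_k,x_k')$ and solve

$$
dZ=\sqrt2\,dW+2X_k(Z,t_0-\sigma)\,d\sigma,\qquad dZ'=\sqrt2\,\mathsf R\,dW+2X_k(Z',t_0-\sigma)\,d\sigma
$$

until the two processes meet. Afterwards let them move together. Here $W$ is a standard Brownian motion and $\mathsf R$ is evaluated at $(Z,Z')$.

Each marginal is a Doob transform. Started from $x$, its density at time $\sigma$ is

$$
\frac{p_\sigma(x,z)\,h_k(z,t_0-\sigma)}{h_k(x,t_0)}.
$$

This has mass one, so neither process reaches $\partial\Omega$. At $\sigma=t_0-t_1$ the density is at most $C\psi_1(z)^2$, uniformly in $k$ and $x$, by (4.3) and (4.5). The terminal laws of $(Z,Z')$ are therefore tight in $\Omega^2$. Let $\Gamma$ be a subsequential limit.

By Itô's formula and (3.6), $F_k(Z,Z',t_0-\sigma)$ is a bounded submartingale. By (3.4), $w_k(Z,t_0-\sigma)-w_k(Z',t_0-\sigma)$ is a bounded martingale. Using (4.4) and local uniform convergence, we obtain

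$$
\int F(z,z',t_1)\,d\Gamma\ge0,\qquad \int\big(w(z,t_1)-w(z',t_1)\big)\,d\Gamma=2\tau_0>0 .
$$

Since $F\le0$, it vanishes on the support of $\Gamma$ at time $t_1$. The second relation shows that this support is not contained in the diagonal. Hence $F(x,x',t_1)=0$ for some distinct $x,x'\in\Omega$.

*Step 3: propagation of the zero.* On $O=\{(x,x',t)\in\Omega^2\times(0,\infty):x\ne x'\}$ we have $F\le0$ and $(\mathcal L-\partial_t)F\ge0$. We claim that $\mathcal Z=\{F=0\}$ is invariant under the flow of every $\xi_a$.

By Bony's invariance theorem [7, Thm. 2.1], a relatively closed set is invariant under a locally Lipschitz vector field that is orthogonal to all its exterior normals. So let a closed ball in $O$, with centre $\zeta_0$, meet $\mathcal Z$ only at a boundary point $\zeta$. Suppose that $\xi_a(\zeta)\cdot(\zeta-\zeta_0)\ne0$ for some $a$. For large $M$, the function

$$
\chi=e^{-M|\cdot-\zeta_0|^2}-e^{-M|\zeta-\zeta_0|^2}
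$$

then satisfies $(\mathcal L-\partial_t)\chi>0$ on a small closed ball about $\zeta$. For small $\eta>0$, the function $F+\eta\chi$ is negative on the boundary of that ball and zero at $\zeta$. It therefore has an interior maximum, contradicting $(\mathcal L-\partial_t)(F+\eta\chi)>0$. This proves the claim.

Choose coordinates in which the hyperplane bisecting $x$ and $x'$ is $\{z_1=0\}$, with $x_1>0$. Write $z^*$ for the mirror image of $z$, and let $\Omega_0=\{z\in\Omega:z^*\in\Omega\}$, a convex open set. The flow of $\xi_a$ moves $x$ in the direction $a$ and keeps $x'=x^*$. Hence

$$
F(z,z^*,t_1)=0\qquad\text{for all }z\in\Omega_0\text{ with }z_1>0. \tag{4.7}
$$

These points are interior maxima of $F$ in $O$, so $(\partial_t-\mathcal L)F\ge0$ there. By (3.6), $G(z,z^*,t_1)=0$ wherever $\bar w'(z_1,t_1)>0$. By continuity, this holds at all the points in (4.7).

It follows that, at time $t_1$, the quotient $h(z)h(z^*)/\bar h(z_1)^2$ is a positive constant along each chord of $\Omega_0$ parallel to the first axis. At the ends of such a chord, $z$ or $z^*$ tends to $\partial\Omega$, so the numerator tends to zero. Therefore $\bar h(z_1)\to0$, and every such chord has length $D$.

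If $n\ge2$, two of these chords are opposite sides of a rectangle in $\overline\Omega$ whose diagonal is longer than $D$. This is impossible, so $n=1$.

*Step 4: the potential is constant.* We may take $\Omega=I$. By Step 3, the mirror is at the origin for every $t_1<t_0$. The gradient of $F$ vanishes at the points (4.7), so $w'=\bar w'$ on $I\times(0,t_0)$. Thus $w=\bar w+c(t)$ for some function $c$. Subtracting the equations for $w$ and $\bar w$ gives

$$
\dot c(t)=2\big(\log(h/\bar h)\big)'\,\bar w' .
$$

If $\dot c(t)\ne0$, the second bound in (4.6) forces $h/\bar h\to\infty$ at one end of $I$. However, $V\ge0$ gives

$$
h(\cdot,t)\le\|h(\cdot,t/2)\|_\infty\,\bar P_{t/2}1\le C\operatorname{dist}(\cdot,\partial I),
$$

so $h/\bar h$ is bounded, by the first bound in (4.6).

Hence $\dot c=0$, and $h/\bar h$ depends only on $t$. Since $\bar h$ solves the heat equation, $V=(h''-\partial_th)/h$ does not depend on the space variable. ∎

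## Appendix A. Convergence rates of conditioned diffusions and their filters

We keep the assumptions of Section 4. Consider the Brownian motion with generator $\Delta$, killed at rate $V\ge0$ and on leaving $\Omega$. Let $\Phi_t\mu$ be its law at time $t$ conditioned on survival, when the initial law is $\mu$. This is the normalisation of $P_t\mu$, so (2.1) and Theorem 4.1 give

$$
\sup_A|\Phi_t\mu(A)-\Phi_t\nu(A)|\le\mathcal T(\Phi_t\mu,\Phi_t\nu)\le\tau_*(t/D^2)\,\mathcal T(\mu,\nu)\le4e^{-3\pi^2t/D^2}.
$$

Taking $\nu$ proportional to $\psi_1\,dx$ bounds the distance to the quasi-stationary law, uniformly in the initial law and the dimension.

The process conditioned to survive forever has transition density $e^{\lambda_1t}\psi_1(x)p_t(x,y)/\psi_1(y)$ from $y$ to $x$. Its cross-ratios are those of $p_t$, so Theorems 4.1 and 4.2 apply to its Markov semigroup unchanged. The upper bound also survives log-concave observations.

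**Proposition A.1.** *Let the signal be the process conditioned to survive forever. Suppose that it is observed at times $0<t_1<\dots<t_N\le t$, conditionally independently given the signal, and that the realised likelihoods $g_j:\Omega\to(0,\infty)$ are log-concave. Then the filters at time $t$ started from priors $\mu$ and $\nu$ satisfy*

$$
\mathcal T(\pi_t^\mu,\pi_t^\nu)\le\tau_*(t/D^2)\,\mathcal T(\mu,\nu).
$$

*Proof.* Up to positive factors depending only on $x$ or only on $y$, the unnormalised filter has kernel

$$
\kappa(x,y)=\gamma_t(x-y)\,\mathbb E\Big[e^{-\int_0^tV(B_\sigma)\,d\sigma}\prod_{j:\,t_j<t}g_j(B_{t_j})\Big].
$$

After adding a constant, $-\log g_j$ extends to an admissible potential $U_j$, which has modulus $0$.

Repeat the proof of Proposition 3.7 with partitions containing the observation times, multiplying additionally by $e^{-(U_j)_\varepsilon}$ at each $t_j<t$. By Lemma 3.4, this preserves good triples and leaves the model unchanged. Lemma 2.1 then gives $T_\kappa\le\bar T_t(s,r)\le\tau_*(t/D^2)$, and we conclude by (2.2) and (2.1). ∎

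*Remark 3.* One could instead apply Birkhoff's theorem between consecutive observations, in the manner of [4]. For $N$ equally spaced observations, Theorem 4.1 would give the factor $\tau_*(t/(ND^2))^N$, which tends to one as $N\to\infty$ by Remark 1. The bound in Proposition A.1 does not depend on $N$. Dimension-free bounds in Wasserstein distance, also for log-concave likelihoods, were obtained for linear signals by Whiteley [24].
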